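# Estimation error of gradient descent at zero training loss: benign overfitting without tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network be initialized without reference to the sample size $n$, trained by plain gradient descent until it fits noisy labels exactly, and still estimate the regression function at a polynomial rate in fixed dimension? We prove that no fixed continuous kernel can do this. We then prove that a wide two-layer erf network does it once the slope of its activation is trained along with the weights. Label noise drives the slope from $1$ to order $n^{1/3}$. For Lipschitz targets in dimension $d\ge7$, the interpolating limit has squared error $O(n^{-4/(3d-3)})$. Writing the slope as a fixed power of the trained parameter gives the exact minimax rate $n^{-2/(d+2)}$, and a fixed encoding of the input extends this to all $d\ge3$. Polynomial width and polynomially many iterations suffice, with no assumption on a kernel eigenvalue.

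## 1 Introduction

A guarantee for a trained network has to account for approximation, generalization and optimization together. Least squares estimates over network classes nearly attain the minimax rates of Stone (1982), as shown by Bauer & Kohler (2019) and Schmidt-Hieber (2020), but these results leave out the algorithm. Gradient descent is covered by Kuzborskij & Szepesvári (2022), Kohler (2025) and Zhou et al. (2026), who stop training at a suitable time.

Optimization theory describes what happens without stopping. A wide network reaches zero training loss at a speed set by the smallest eigenvalue of its tangent kernel (Jacot et al., 2018; Du et al., 2019; Liu et al., 2022). For smooth sigmoidal activations in fixed dimension, this eigenvalue is smaller than every power of $1/n$ (Panigrahi et al., 2020).

The manuscript *Estimation error of gradient descent in deep regressions* (EGD) aims to join the two theories. It asserts that a sigmoidal network of polynomial width, started from Gaussian weights and trained towards zero loss, estimates Lipschitz targets at rate $n^{-1/(10d+9)}$, and it asks for the minimax rate. Its argument cannot give this for noisy labels. Its displays (8) and (10) would bound the prediction error by $\epsilon^2/2$, and the prediction error is at least the noise variance. What is sought is really a benign overfitting theorem in fixed dimension.

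In fixed dimension, interpolation with common kernels is inconsistent or has no polynomial rate (Rakhlin & Zhai, 2019; Buchholz, 2022; Li et al., 2024). Good interpolants add narrow spikes to a smooth estimate, as in the singular-kernel smoothers of Belkin et al. (2019). Haas et al. (2023) put the spikes into the kernel or the activation, and obtain minimax rates up to logarithms for kernel interpolants. Park et al. (2025) put them into the initialization of a finite ReLU network and prove consistency. Each of these constructions is designed as a function of $n$, so the choice of a stopping time is traded for another tuning problem. Allerbo (2023) instead shrinks a bandwidth during training by an external rule. We show that gradient descent can find suitable spikes by itself.

### 1.1 The regression problem and main result

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f^*(X)+\xi$ and $X\in[-B_x,B_x]^d$ has law $\nu$. Put $\bar x=(x,1)/\sqrt{1+|x|^2}$ and $\sigma(z)=\operatorname{erf}(z/\sqrt2)$. For an even width $m$, the network is

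$$f_W(x)=\frac1{\sqrt m}\sum_{l=1}^m a_l\,\sigma\big(\beta\langle w_l,\bar x\rangle\big),\qquad \beta=|s|^\alpha. \tag{1}$$

Its parameters are $W=(\theta,s)$ with $\theta=(a_l,w_l)_{l\le m}$. The exponent $\alpha\in(0,2]$ is fixed, and $\alpha=1$ means that the slope itself is trained. Shared trainable slopes are used in practice (Jagtap et al., 2020), also with erf (Chen et al., 2025).

We use the mirrored Gaussian initialization (Chizat et al., 2019):

$$s=1,\qquad (a_l,w_l)\overset{\rm iid}\sim N(0,I_{d+2}),\qquad (a_{l+m/2},w_{l+m/2})=(-a_l,w_l),\qquad l\le m/2. \tag{2}$$

All parameters are trained with one constant step size:

$$W_{k+1}=W_k-\eta\nabla L_n(W_k),\qquad L_n(W)=\frac1n\sum_{i=1}^n\big(f_W(X_i)-Y_i\big)^2. \tag{3}$$

There is no penalty, projection, truncation or stopping rule.

**Theorem 1.** *(Informal) Let $d\ge7$. Let $f^*$ be Lipschitz, let $X$ have a square integrable density, and let the noise have a bounded density. If $m$ and $1/\eta$ exceed a fixed power of $n$, then with high probability gradient descent converges linearly to an interpolating network $f_{W_\infty}$, and*

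$$\|f_{W_\infty}-f^*\|^2_{L^2(\nu)}=\begin{cases}O_P\big(n^{-4/(3d-3)}\big)&\text{if }\alpha=1,\\[2pt] O_P\big(n^{-2/(d+2)}\big)&\text{if }\alpha=6/(d-1).\end{cases}$$

The precise statement is Theorem 5.

### 1.2 Contribution

To our knowledge, this is the first proof that a gradient-trained network overfits benignly at a polynomial rate in fixed dimension when its activation and initialization do not depend on $n$. The conditions on $m$ and $\eta$ are one-sided, so neither acts as a tuning parameter. The minimax rate is reached without logarithmic factors. Theorem 5 also covers higher smoothness and designs of lower intrinsic dimension, and Corollary 1 gives a polynomial rate in every dimension.

Theorem 6 shows that the features have to change: no fixed continuous kernel interpolates at a polynomial rate. Earlier obstructions of this kind need conditions on the eigenvalues and eigenfunctions (Li et al., 2024) or independent sub-Gaussian features (Bartlett et al., 2020).

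Our network is not the three-layer logistic network of EGD. Section 4 lists this and the other limits of the result.

### 1.3 Organization

Section 2 fixes notation and assumptions. Section 3 decomposes the error, bounds each part and derives the main results. Section 4 discusses open problems. The remaining proofs are in the supplementary material.

## 2 Notations and assumptions

### 2.1 Notations

Positive constants $c,C$ depend only on $d,\alpha,B_x$ and the quantities in Assumptions 1–3, and $n$ is large. "With high probability" means with probability at least $1-Cn^{-c}$. The confidence parameter satisfies $n^{-c}\le\delta\le1/2$ for a sufficiently small $c$. We write $\mathrm{poly}(n)$ for a fixed power of $n$ and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. On $\mathbb R^n$ we use $\langle r,r'\rangle_n=\frac1n\sum_ir_ir_i'$, and there $Y,\xi,f^*$ denote the vectors of sample values.

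The index $j$ always runs over odd positive integers. Define $c_j\asymp j^{-1/2}$ by

$$\frac2\pi\Big(\arcsin y+\frac y{\sqrt{1-y^2}}\Big)=\sum_jc_jy^j. \tag{4}$$

Let $\mathcal H=\bigoplus_j\mathrm{Sym}^j(\mathbb R^{d+1})$, with elements $u=(u_j)_j$ and Hilbert norm $|u|$. Set

$$q=\frac\beta{\sqrt{1+\beta^2}},\qquad\phi_j(x)=\sqrt{c_j}\,\bar x^{\otimes j},\qquad\Phi_\beta(x)=\big(q^j\phi_j(x)\big)_j,\qquad g_{u,\beta}(x)=\langle u,\Phi_\beta(x)\rangle.$$

The noise defines the orthogonal vectors $\zeta_j=\frac1n\sum_i\xi_i\phi_j(X_i)$.

### 2.2 Assumptions

**Assumption 1.** *For some $p\ge1$, the target is the restriction of a function on $\mathbb R^d$ whose Hölder norm of order $p$ is at most $B_{\mathcal F}$. For integer $p$ we use the $C^{p-1,1}$ norm, so $p=1$ is the Lipschitz case.*

**Assumption 2.** *There is $D>0$ such that, for $0<\varrho\le1$, the support $\mathcal X$ of $\nu$ is covered by $B_\nu\varrho^{-D}$ balls of radius $\varrho$, and $\mathbb P(|X_1-X_2|\le\varrho)\le B_\nu\varrho^D$.*

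**Assumption 3.** *The noise is centered and independent of $X$. Its fourth moment and its density are bounded by $B_\xi$. Its variance is denoted by $\varsigma^2$.*

**Remark 1.** By Young's inequality, a square integrable density on the cube satisfies Assumption 2 with $D=d$. This is the design assumption of EGD.

For the statistical results we require

$$D\ge2p+5,\qquad\alpha_*\le\alpha\le\max\{1,\alpha_*\},\qquad\text{where }\alpha_*=\frac{4p+2}{D-1}. \tag{5}$$

The following scales enter the analysis only:

$$\gamma=2+\frac2\alpha,\qquad B=n^{\frac\alpha{\alpha+2}},\qquad\kappa=\frac Bn,\qquad\ell=\kappa^{-\frac1{D-1}},\qquad\epsilon=\ell^{-p}.$$

Here $B$ will be the final slope, $\kappa$ the effective ridge parameter, $\ell$ the highest frequency that is learned, and $\epsilon^2$ the rate.

## 3 Error decomposition, proof sketch and main results

### 3.1 Error decomposition

The gap between the test loss and the training loss of an interpolant is at least $\varsigma^2$, so it cannot serve as the generalization error. We measure instead how far $u$ is from an approximant of $f^*$ plus a combination of the high-degree noise vectors $\zeta_j$.

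**Proposition 1.** *Let Assumptions 1–3 and (5) hold. With probability at least $1-\delta/3$, for all $\beta>0$, all $u,u^\circ\in\mathcal H$ and all coefficients $\Lambda_j$ such that*

$$\Delta=u-u^\circ-\sum_{j>\ell^2}\Lambda_j\zeta_j \tag{6}$$

*lies in $\mathcal H$, we have*

$$c\,\|g_{u,\beta}-f^*\|_\nu^2\le\underbrace{\sup_{\mathcal X}|g_{u^\circ,\beta}-f^*|^2}_{\mathcal E_{app}}+\underbrace{\frac{\epsilon^2\kappa^2}{\delta^2}\sup_j\Lambda_j^2+\Big(\kappa+\frac\beta n\Big)|\Delta|^2}_{\mathcal E_{gen}}+\underbrace{\|Y-g_{u,\beta}\|_n^2}_{\mathcal E_{opt}}.$$

### 3.2 Proof sketch

Since the slope moves, we need a single approximant that works for all large slopes.

**Theorem 2.** *Let Assumptions 1, 2 and (5) hold. There is $u^\circ\in\mathcal H$ with $|u^\circ|^2\le C\epsilon^2/\kappa$ such that, for all $\beta\ge\ell$,*

$$\sup_{\mathcal X}|g_{u^\circ,\beta}-f^*|+\sup_{\mathcal X}|\beta\,\partial_\beta g_{u^\circ,\beta}|\le C\epsilon.$$

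For the optimization error, a conservation law of balancedness type (compare Du et al., 2018) bounds $|u|$ in terms of the slope. Given this bound, a tiny gradient would force the labels to be almost orthogonal to certain eigenvectors of the kernel matrix. The noise makes this unlikely, as in smoothed analysis (Spielman & Teng, 2004). Let $s_k$ and $\beta_k$ denote the values at iteration $k$.

**Theorem 3.** *Let Assumptions 1–3 hold, with any $D>0$ and $\alpha\in(0,2]$. There are exponents $A,A'\ge2$, depending only on $d,D,\alpha$, with the following property. If $m\ge n^{A'}$ and $0<\eta\le n^{-A'}$, then with high probability $W_k$ converges and*

$$L_n(W_k)\le\exp\big(-\eta kn^{-A}/4\big)L_n(W_0),\qquad L_n(W_0)\le C. \tag{7}$$

*Moreover, there are $u^{(k)}\in\mathcal H$ with $\sup_{\mathcal X}|f_{W_k}-g_{u^{(k)},\beta_k}|\le n^{-2A}$ and*

$$\Big|\sum_jj\,|u^{(k)}_j|^2-H(s_k)\Big|\le n^{-2A},\qquad H(s)=\frac{s^2-1}\alpha+\frac{s^{2+2\alpha}-1}{\alpha(1+\alpha)}. \tag{8}$$

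The generalization error is the main step. At slope $\beta$ the tangent kernel has a spike of height $\beta$ and width $1/\beta$, carried by degrees $j\asymp\beta^2$. Fitting the noise with these spikes costs $|u|^2\asymp n/\beta$. So (8) suggests $\beta^\gamma\asymp n\beta$, which means $\beta\asymp B$. The proof shows that the slope does reach this level, and that it gets there before the noise can be absorbed by broad features.

**Theorem 4.** *In the setting of Theorem 3, let (5) hold and take $u^\circ$ from Theorem 2. With probability at least $1-\delta/3$, the following holds for every $k$ with $L_n(W_k)\le\varsigma^2/2$. The slope satisfies $cB\le\beta_k\le CB$, and $u^{(k)}$ has a decomposition (6) with*

$$\sup_j|\Lambda_j|\le C/\kappa,\qquad|\Delta|^2\le C\delta^{-\gamma}\epsilon^2/\kappa.$$

### 3.3 Main results

**Theorem 5.** *Let Assumptions 1–3 and (5) hold. Run (3) from (2) with any even $m\ge n^{A'}$ and any $0<\eta\le n^{-A'}$. With probability at least $1-\delta$:*

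1. *The bound (7) holds, and $W_k$ converges to a limit with $f_{W_\infty}(X_i)=Y_i$ for all $i$.*
2. *For every $k\le\infty$ with $L_n(W_k)\le\varsigma^2/2$, we have $\beta_k\asymp n^{\alpha/(\alpha+2)}$ and*

$$\|f_{W_k}-f^*\|_\nu^2\le C\delta^{-\gamma}\,n^{-\frac{4p}{(\alpha+2)(D-1)}}+C\,L_n(W_k).$$

*For $\alpha=\alpha_*$, the rate is $n^{-2p/(2p+D)}$.*

*Proof.* Part 1 is Theorem 3. For part 2, apply Proposition 1 to $u^{(k)}$ and $\beta_k\asymp B$, which exceeds $\ell$ by Lemma A.3. Theorem 2 gives $\mathcal E_{app}\le C\epsilon^2$, and Theorem 4 gives $\mathcal E_{gen}\le C\delta^{-\gamma}\epsilon^2$. By Theorem 3 we may replace $g_{u^{(k)},\beta_k}$ by $f_{W_k}$ on both sides, at a cost of $Cn^{-4A}\le\epsilon^2$. The case $k=\infty$ follows by continuity. Finally, $(\alpha_*+2)(D-1)=4p+2D$. $\square$

The last term is negligible for all $k\ge4n^A\eta^{-1}\log n$. For $D=d$, the rate $n^{-2p/(2p+d)}$ cannot be improved (Stone, 1982). The choice $\alpha=1$ uses neither $n$, $p$ nor $D$, and gives $n^{-4p/(3D-3)}$ whenever $1\le p\le(D-3)/4$.

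**Corollary 1.** *Let $f^*$ be Lipschitz, let $X$ have a square integrable density, and let Assumption 3 hold. There are a map $\psi$ and an exponent $\alpha$, independent of $n$ and of the law of the data, such that the network trained on the inputs $\psi(X_i)$ interpolates with high probability and has squared error*

- *$O_P(n^{-2/(d+2)})$ if $d\ge3$, where $\psi$ is the identity for $d\ge7$;*
- *$O_P(n^{-a})$, for any prescribed $a<1/2$, if $d\le2$.*

*Proof.* We always take $\alpha=\alpha_*$. For $d\ge7$, use $p=1$ and $D=d$.

Otherwise fix $0<h<1$. By Assouad (1983), there is a map $\psi$ from the cube into a Euclidean space with $|\psi(x)-\psi(x')|\asymp|x-x'|^h$. Then $\psi(X)$ satisfies Assumption 2 with $D=d/h$. For $p\le1/h$, the function $F=f^*\circ\psi^{-1}$ satisfies $|F(z)-F(z')|\le C|z-z'|^p$. Whitney's extension theorem (Stein, 1970, Chapter VI), with all derivatives prescribed to be zero, gives Assumption 1.

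For $3\le d\le6$ take $h=1/5$ and $p=5$, so that $D=5d\ge2p+5$ and $2p/(2p+D)=2/(d+2)$. For $d\le2$ take $p$ large and $h=d/(2p+5)$, which gives the exponent $2p/(4p+5)$. $\square$

Taking $\delta$ to be a small negative power of $n$ in Theorem 5 gives, for some $a>0$ and all large $n$,

$$\mathbb P\big(\|\hat f_n-f^*\|_\nu^2>n^{-a}\big)\le n^{-a}, \tag{9}$$

where $\hat f_n=f_{W_\infty}$. No fixed kernel has this property.

**Theorem 6.** *Let $\nu$ be any law on the cube, let $f^*$ be bounded, and let Assumption 3 hold. Fix a continuous positive semidefinite kernel whose Gram matrices are almost surely invertible, and let $\hat f_n$ be its minimum-norm interpolant. Then there is no $a>0$ for which (9) holds for all large $n$.*

## 4 Conclusion and future work

Training one scalar slope turns a model that cannot interpolate at any polynomial rate into one that can interpolate at the minimax rate. Several questions remain.

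First, the conservation law uses erf, Gaussian weights and normalized inputs. We have no substitute for the logistic activation, and we do not treat deeper networks.

Second, dimensions $d\le6$ need the encoding $\psi$, and for $d\le2$ we do not reach the exact minimax rate. For $\alpha=1$, spikes of width $n^{-1/3}$ are narrower than the sample spacing exactly when $d\ge4$. We conjecture that this is the threshold for consistency without an encoding.

Third, the exponents $A,A'$ are large, and the optimal $\alpha$ depends on $p$ and $D$. We do not know whether one parametrization can be minimax for all $p$.

# Supplementary material

## A Preliminaries

**Lemma A.1** (Rudelson & Vershynin, 2015). *If a random vector has independent coordinates with densities bounded by $B_\xi$, then its orthogonal projection onto a fixed $k$-dimensional subspace has density at most $(CB_\xi)^k$.*

**Lemma A.2** (Tropp, 2012). *Let $Z_i$ be independent positive semidefinite $N\times N$ matrices with $\|Z_i\|\le R$ and $\sum_i\mathbb EZ_i=I$. Then $\sum_iZ_i\succeq I/2$ with probability at least $1-Ne^{-1/(8R)}$.*

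Let $J_b=\{j:b^2<j\le4b^2\}$ for $b\ge1$. The definitions give

$$\sum_jc_jq^{2j}\le C(1+\beta),\quad\sum_{j\in J_b}c_j\asymp b,\quad q^j\ge e^{-j/(2\beta^2)},\quad\beta\,\partial_\beta q^j=\frac{jq^j}{1+\beta^2}\le1. \tag{A.1}$$

Define $S_\beta:\mathcal H\to\mathbb R^n$ by $S_\beta u=(g_{u,\beta}(X_i))_i$, so that $S_\beta^*r=\frac1n\sum_ir_i\Phi_\beta(X_i)$. With $z_{il}=\langle\bar X_i,\bar X_l\rangle$, put

$$G_j=\tfrac1n\big(z_{il}^j\big)_{i,l}=\tfrac1nI+G_j^\circ,\qquad K_\beta=S_\beta S_\beta^*=\sum_jc_jq^{2j}G_j.$$

Then $S_\beta^*\xi=\sum_jq^j\zeta_j$ and $S_\beta\zeta_j=c_jq^jG_j\xi$. We use two more scales:

$$b_*=(n\epsilon^2)^{1/D},\qquad b_{\rm sep}=n^{2.2/D}.$$

**Lemma A.3.** *We have $B^{1/\alpha}=\kappa^{-1/2}$ and $\sqrt n\,B^{(\gamma-3)/2}=1/\kappa$. Under (5),*

$$\ell^D/n\le\epsilon^2,\qquad b_*^\gamma\le\epsilon^2/\kappa,\qquad3<\gamma\le D-3,\qquad\ell\le b_*\le b_{\rm sep}\le Bn^{-c}.$$

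*Proof.* The identities follow by substitution. Write $n=\ell^e$, where $e=(D-1)(1+\alpha/2)$. The first inequality, and with it $\ell\le b_*$, says $e\ge D+2p$. This is $\alpha\ge\alpha_*$.

The second inequality says

$$\gamma(D-1-2p)+(D-1)\frac\gamma{\gamma-2}\le D(D-1-2p).$$

The left side is convex in $\gamma$, so it suffices to check the endpoints in (5).

- At $\alpha=\alpha_*$ it reads $2+\frac{D-1}{2p+1}\le D-1-2p$. This follows from $D\ge2p+5$ and $p\ge1$.
- The endpoint $\alpha=1$ occurs only if $2p\le(D-3)/2$. There it reads $2p(D-4)\le D^2-7D+6$, which follows from $D\ge7$.

Since $\ell\le b_*$, the second inequality gives $\gamma\le D-1-2p\le D-3$. Also $\alpha<2$, so $\gamma>3$. Finally, $\frac\alpha{\alpha+2}\ge\frac{2p+1}{2p+D}\ge\frac3{D+2}>\frac{2.2}D$. $\square$

**Lemma A.4.** *We have $\mathbb Ez_{12}^{2j}\le Cj^{-D/2}$. With high probability, $1-z_{il}^2\ge cn^{-4.2/D}$ for all $i\ne l$, and*

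$$\tfrac1{2n}I\preceq G_j\preceq\tfrac2nI\quad(j>b_{\rm sep}^2),\qquad K_\beta\succeq\tfrac{c\beta}nI\quad(\beta\ge b_{\rm sep}). \tag{A.2}$$

*Proof.* Lagrange's identity gives

$$1-\langle\bar x,\bar x'\rangle^2\ge\frac{|x-x'|^2}{(1+|x|^2)(1+|x'|^2)}.$$

Hence $z_{12}^{2j}\le e^{-cj|X_1-X_2|^2}$, and Assumption 2 gives the moment bound. By a union bound, all distances $|X_i-X_l|$ exceed $n^{-2.1/D}$ with probability at least $1-Cn^{-0.1}$. For $j>b_{\rm sep}^2$, the off-diagonal entries of $nG_j$ are then at most $\exp(-cn^{0.2/D})$ in absolute value. This gives the bounds on $G_j$. Summing over $J_\beta$ and using (A.1) gives the bound on $K_\beta$. $\square$

**Lemma A.5.** *With high probability, $\|\xi\|_n^2=\varsigma^2+O(n^{-1/4})$ and $\langle f^*,\xi\rangle_n=O(n^{-1/4})$. Under (5), with probability at least $1-\delta/4$,*

$$\sum_{j\le\ell^2}|\zeta_j|^2\le\frac{C\ell}{\delta n}\le\frac{C\kappa\epsilon^2}\delta,\qquad|\zeta_j|^2\asymp\frac{c_j}n\quad(j>\ell^2), \tag{A.3}$$

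$$\sum_{j>\ell^2}\Big(c_j\|G_j^\circ\xi\|_n+\|\langle\zeta_j,\phi_j(\cdot)\rangle\|_\nu\Big)\le\frac{C\kappa\epsilon}\delta, \tag{A.4}$$

$$\frac nb\sum_{j\in J_b}c_j\|G_j^\circ\xi\|_n\le\frac C{\delta\epsilon}\Big(\frac{b_*}b\Big)^{(D-1)/2}\qquad(b\ge b_*). \tag{A.5}$$

*Proof.* The first sentence is Chebyshev's inequality. Independence of the noise and Lemma A.4 give

$$\mathbb E\|G_j^\circ\xi\|_n^2+c_j^{-2}\,\mathbb E\|\langle\zeta_j,\phi_j(\cdot)\rangle\|_\nu^2\le\frac{Cj^{-D/2}}n,\qquad\mathbb E\langle\xi,G_j^\circ\xi\rangle_n^2\le\frac{Cj^{-D/2}}{n^2}.$$

Moreover, $|\zeta_j|^2=c_j\big(\|\xi\|_n^2/n+\langle\xi,G_j^\circ\xi\rangle_n\big)$ has mean $c_j\varsigma^2/n$. Markov's inequality gives the first part of (A.3). Chebyshev's inequality and a union bound give the second, with failure probability at most $C\ell^{2-D}+Cn^{-1/2}$.

The left side of (A.4) has mean at most $C\ell^{1-D/2}n^{-1/2}\le C\kappa\epsilon$. For (A.5), apply Markov's inequality to

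$$n\sum_{j>b_*^2}j^{-1}(j/b_*^2)^{(D-1)/4}\|G_j^\circ\xi\|_n,$$

whose mean is at most $C\sqrt n\,b_*^{-D/2}=C/\epsilon$. $\square$

In particular, for every $\beta$,

$$|S_\beta^*\xi|^2\le C(\ell/\delta+\beta)/n\le C(\kappa+\beta/n). \tag{A.6}$$

## B Proof of Proposition 1: error decomposition

**Lemma B.1.** *With high probability, for all $v\in\mathcal H$ and $\beta>0$,*

$$\|g_{v,\beta}\|_\nu^2\le C\|S_\beta v\|_n^2+C(\kappa+\beta/n)|v|^2.$$

*Proof.* Split $v=v'+v''$ into degrees $j\le b_{\rm sep}^2$ and $j>b_{\rm sep}^2$. By (A.1) and (A.2), $\|S_\beta v''\|_n^2\le C(1+\beta)|v|^2/n$. The integral operator on $L^2(\nu)$ formed from the high degrees has Hilbert–Schmidt norm at most

$$C\sum_{j>b_{\rm sep}^2}c_jj^{-D/4}\le Cb_{\rm sep}^{1-D/2}\le\kappa.$$

Hence $\|g_{v'',\beta}\|_\nu^2\le\kappa|v|^2$.

The vector $\varphi(x)=(\phi_j(x))_{j\le b_{\rm sep}^2}$ has dimension $\mathrm{poly}(n)$ and squared norm at most $Cb_{\rm sep}$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical second moment matrices. Apply Lemma A.2 to

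$$Z_i=\tfrac1n(\Sigma+\kappa I)^{-1/2}\big(\varphi(X_i)\varphi(X_i)^\top+\kappa I\big)(\Sigma+\kappa I)^{-1/2}.$$

These have norm at most $Cb_{\rm sep}/B+1/n\le Cn^{-c}$, so $\Sigma\preceq2\hat\Sigma+\kappa I$ with high probability. Evaluating at $(q^jv'_j)_j$ gives $\|g_{v',\beta}\|_\nu^2\le2\|S_\beta v'\|_n^2+\kappa|v|^2$. The triangle inequality combines the three bounds. $\square$

*Proof of Proposition 1.* Since $S_\beta\zeta_j=c_jq^j(\xi/n+G_j^\circ\xi)$, we have

$$S_\beta\Delta\in E-(Y-S_\beta u)+\mathbb R\xi,\qquad E:=f^*-S_\beta u^\circ-\sum_{j>\ell^2}\Lambda_jc_jq^jG_j^\circ\xi. \tag{B.1}$$

By (A.4), $\|E\|_n^2\le C(\mathcal E_{app}+\mathcal E_{gen})$. Together with (B.1), this bounds the component of $S_\beta\Delta$ orthogonal to $\xi$. By (A.6), the component along $\xi$ has squared norm

$$\langle\Delta,S_\beta^*\xi\rangle^2/\|\xi\|_n^2\le C\mathcal E_{gen}.$$

Lemma B.1 now gives $\|g_{\Delta,\beta}\|_\nu^2\le C(\mathcal E_{app}+\mathcal E_{gen}+\mathcal E_{opt})$. Finally,

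$$g_{u,\beta}-f^*=(g_{u^\circ,\beta}-f^*)+\sum_{j>\ell^2}\Lambda_jq^j\langle\zeta_j,\phi_j(\cdot)\rangle+g_{\Delta,\beta},$$

and (A.4) bounds the middle term. $\square$

## C Proof of Theorem 2: approximation uniformly in the slope

**Polynomial pieces.** The map $x\mapsto\bar x$ is a diffeomorphism onto the open upper hemisphere of $\mathbb S^d$. By a cutoff and a reflection, there is an odd function $F$ on $\mathbb S^d$, with bounded Hölder norm of order $p$, such that $F(\bar x)=f^*(x)$ on $\mathcal X$.

By Jackson's theorem (Ragozin, 1971), $F$ is within $C2^{-ip}$, uniformly, of a polynomial of degree at most $2^i$. Choose $N$ with $\ell\le2^N<2\ell$. Taking odd parts and differences gives odd polynomials $F_0,\dots,F_N$ with

$$\deg F_i\le2^i,\qquad\|F_i\|_\infty\le C2^{-ip},\qquad\Big\|F-\sum_iF_i\Big\|_\infty\le C\epsilon.$$

**Representing a piece in one degree.** Let $\omega$ be the uniform law on $\mathbb S^d$, and put

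$$\omega_j=\int|\langle z,z'\rangle|^j\,d\omega(z')\asymp j^{-d/2},\qquad T_jP(z)=\omega_j^{-1}\int\langle z,z'\rangle^jP(z')\,d\omega(z').$$

For odd $P$, the value $T_jP(z)$ is the mean of $P(z')$ under the density proportional to $\langle z,z'\rangle_+^j$. Under this density, $\mathbb P(|z'-z|>t)\le Ce^{-jt^2/4}$.

By the Funk–Hecke formula, $T_j$ preserves the space of odd polynomials of degree at most $2^i$. By Bernstein's inequality on great circles, $I-T_j$ has norm at most $C2^i/\sqrt j$ on this space, in the supremum norm. So there is $C_0\ge1$ such that, for $j\ge C_0^24^i$, we can write $F_i=T_jP_{ij}$ with $\|P_{ij}\|_\infty\le2\|F_i\|_\infty$.

Let $R_i=C_1(1+N-i)$ with $C_1$ large. Let $U_i$ be the set of points within $R_i2^{-i}$ of $\{\pm\bar x:x\in\mathcal X\}$. Assumption 2 gives $\omega(U_i)\le CR_i^d2^{i(D-d)}$. Define

$$v_{i,j}=\omega_j^{-1}\int_{U_i}P_{ij}(z')\,z'^{\otimes j}\,d\omega(z').$$

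For $C_0^24^i\le j\le C4^i$ and $x\in\mathcal X$,

$$|v_{i,j}|^2\le\omega_j^{-1}\omega(U_i)\|P_{ij}\|_\infty^2\le CR_i^d2^{i(D-2p)},$$

$$|\langle v_{i,j},\bar x^{\otimes j}\rangle-F_i(\bar x)|\le C2^{-ip}e^{-R_i^2/4}\le C\epsilon2^{i-N}. \tag{C.1}$$

**Averaging over degrees.** Let $k=\lceil p\rceil$. Solve the Vandermonde system $\sum_{l=1}^ke_l(2l-1)^a=\mathbb 1_{a=0}$ for $0\le a<k$. Then $\chi(y)=\sum_le_l\exp(-(2l-1)y)$ satisfies

$$|\chi(y)-1|+|y\chi'(y)|\le Cy^k\qquad(y\ge0).$$

With $J^i=J_{C_02^i}$, set

$$u^\circ=\sum_{i=0}^Nu^i,\qquad u^i=\frac1{|J^i|}\sum_{l=1}^ke_l\sum_{j\in J^i}c_{(2l-1)j}^{-1/2}\,v_{i,(2l-1)j}.$$

For fixed $l$, the terms of the inner sum are orthogonal. Since $|J^i|\asymp4^i$, we get $|u^i|^2\le CR_i^d2^{i(D-1-2p)}$. Summing the norms gives $|u^\circ|^2\le C\ell^{D-1-2p}=C\epsilon^2/\kappa$.

Let $y=\log(1/q)$, so that $y\le1/(2\ell^2)$ and $|\beta\,\partial_\beta y|\le2y$. By (C.1), on $\mathcal X$,

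$$g_{u^i,\beta}(x)=F_i(\bar x)\,\frac1{|J^i|}\sum_{j\in J^i}\chi(jy)+O(\epsilon2^{i-N}).$$

By (A.1), the remainder keeps this bound after applying $\beta\,\partial_\beta$. Both claims now follow from $\sum_{i\le N}2^{-ip}(4^i/\ell^2)^k\le C\epsilon$. $\square$

## D Proof of Theorem 3: convergence without an eigenvalue assumption

We work on the event of Lemma A.4, and assume $\|Y\|_n\le C$ as allowed by Lemma A.5.

### D.1 A gradient inequality from the noise

**Lemma D.1.** *Let $\beta\ge1/4$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $K=K_\beta$ satisfy $\lambda_1\ge c/n$ and $\lambda_{i+1}\ge\tau\lambda_i$, where $\tau=cn^{-2-8.4/D}$.*

*Proof.* The diagonal of $K$ is constant, so $\lambda_1\ge K_{aa}\ge c/n$ and $K_{aa}\ge\lambda_1/n$ for every $a$.

Fix $i<n$ and put $t=\lambda_{i+1}/\lambda_i$. Let $P$ project onto the top $i$ eigenvectors and let $P'=I-P$. Choose $a$ with $P_{aa}\le1-1/n$, and let $Z=\operatorname{diag}(z_{al}^2)_l$.

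Since $z_{al}^2=\langle\bar X_a^{\otimes2},\bar X_l^{\otimes2}\rangle$, we have $(z_{al}^2z_{al'}^2)_{l,l'}\preceq(z_{ll'}^2)_{l,l'}$. The Schur product theorem gives

$$ZKZ\preceq\sum_jc_jq^{2j}G_{j+2}\preceq CK.$$

Hence $\lambda_iP'ZPZP'\preceq C\lambda_{i+1}I$, and so $\|ZP-PZ\|^2=\|PZP'\|^2\le Ct$.

Row $a$ of this commutator has entries $(1-z_{al}^2)P_{al}$. Therefore

$$P_{aa}/n\le P_{aa}(1-P_{aa})=\sum_{l\ne a}P_{al}^2\le Cn^{8.4/D}t.$$

It follows that $\lambda_1/n\le K_{aa}\le\lambda_1(P_{aa}+t)\le C\lambda_1n^{1+8.4/D}t$, which gives $t\ge\tau$. $\square$

**Lemma D.2.** *There is $A\ge2$ such that the following holds with high probability. If $\beta\ge1/4$, $|u|^2\le n\beta^\gamma$ and $\|Y-S_\beta u-r\|_n\le n^{-A}$, then $|S_\beta^*r|^2\ge n^{-A}\|r\|_n^2$.*

*Proof.* For $\beta\ge b_{\rm sep}$, use (A.2). Otherwise $|u|$, $\|r\|_n$ and $\|\partial_\beta S_\beta\|$ are at most $\mathrm{poly}(n)$.

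Let $h=n^{-A/4}$. The powers hidden in $\mathrm{poly}(n)$ below do not depend on $A$. Fix an $h$-net of $[1/4,b_{\rm sep}]$, and let $\beta'$ be the net point closest to $\beta$.

If $\lambda_{\min}(K_{\beta'})\ge h\tau^3$, then for large $A$

$$|S_\beta^*r|\ge\big(\sqrt{h\tau^3}-h\,\mathrm{poly}(n)\big)\|r\|_n\ge h\|r\|_n.$$

Otherwise Lemma D.1 gives an eigenvalue of $K_{\beta'}$ in each interval $(h\tau^{i+1},h\tau^i]$, for $i=0,1,2$. Let $\Pi$ project onto three corresponding eigenvectors. It depends only on $\beta'$ and the design.

Suppose that $|S_\beta^*r|\le h$. Then $|S_{\beta'}^*r|\le h\,\mathrm{poly}(n)$, so $\|\Pi r\|_n\le\sqrt h\,\mathrm{poly}(n)$. Also $\|\Pi S_{\beta'}u\|_n\le\sqrt h\,|u|$. Hence

$$\|\Pi Y\|_n\le\sqrt h\,\mathrm{poly}(n).$$

By Lemma A.1, this has probability at most $h^{3/2}\mathrm{poly}(n)$ given the design. A union bound over the net leaves $h^{1/2}\mathrm{poly}(n)\le1/n$ for large $A$. Outside this event, $|S_\beta^*r|>h\ge h^2\|r\|_n$. $\square$

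### D.2 Finite width and discrete time

Let $R=n^{A+1}$ and $\mathcal B=\{|\theta-\theta_0|\le2R,\ 1/4\le s\le2R\}$. Write $F(x;\theta,\beta)$ for the network. We write $\mathrm{neg}$ for any quantity bounded by $\mathrm{poly}(n)(m^{-1/4}+\eta)$. We choose $A'$ so large that each such quantity below is at most $\iota:=n^{-2A}$.

**Lemma D.3.** *With high probability, $f_W(x)$ and its first two derivatives in $W$ are bounded by $\mathrm{poly}(n)$ on $\mathcal B$. Moreover, for $i=0,1$,*

$$\big\langle\nabla_\theta\partial_\beta^iF(x;\theta,\beta),\nabla_\theta F(x';\theta,\beta')\big\rangle=\big\langle\partial_\beta^i\Phi_\beta(x),\Phi_{\beta'}(x')\big\rangle+\mathrm{neg}, \tag{D.1}$$

*uniformly over $x,x'$ in the cube and all $\theta,\beta,\beta'$ occurring in $\mathcal B$.*

*Proof.* All derivatives of $\sigma$ are bounded. So each derivative of a single neuron is bounded by a polynomial in $\beta$ and in its weights. With high probability, all initial neurons have norm at most $\log m$, and their empirical moments of any fixed order are bounded.

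For $i\le2$ it follows that, on $\mathcal B$, we have $|\nabla_\theta\partial_\beta^iF|\le\mathrm{poly}(n)$, and the block diagonal matrix $\nabla_\theta^2\partial_\beta^iF$ has norm $\mathrm{neg}$. Since $F(\cdot\,;\theta_0,\beta)=0$ for all $\beta$, also $|\partial_\beta^iF|\le\mathrm{poly}(n)$. This proves the first claim and reduces (D.1) to $\theta=\theta_0$.

At $\theta_0$, the left side of (D.1) is an average of $m/2$ independent terms. Let $z=\langle\bar x,\bar x'\rangle$. The arcsine formula (Williams, 1997) reads

$$\mathbb E\,\sigma(\beta\langle w,\bar x\rangle)\,\sigma(\beta'\langle w,\bar x'\rangle)=\tfrac2\pi\arcsin(qq'z).$$

This is the contribution of the outer weights. By Gaussian integration by parts, the inner weights contribute $z\,\partial_z$ of the same expression. By (4), the mean for $i=0$ is therefore $\sum_jc_j(qq'z)^j=\langle\Phi_\beta(x),\Phi_{\beta'}(x')\rangle$. Differentiating gives the mean for $i=1$.

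Each fixed-order derivative of the centered average in $(x,x',\beta,\beta')$ has variance at most $\mathrm{poly}(n)/m$. Sobolev's inequality in these $2d+2$ variables and Markov's inequality give the uniform bound. $\square$

*Proof of Theorem 3.* Let $W(t)$ be piecewise linear with $W(2\eta k)=W_k$. Define

$$r=Y-f_{W(t)},\qquad V=-\tfrac12\nabla L_n(W(t))=\tfrac1n\sum_ir_i\nabla f_{W(t)}(X_i),\qquad u(t)=\int_0^tS_{\beta(t')}^*r(t')\,dt'.$$

Let $T$ be the first time at which $s=1/2$ or $\int_0^t(|\dot W|+\|r\|_n)=R$. Before $T$ the path lies in $\mathcal B$. By Lemma D.3, both $r$ and $V$ change by at most $\eta\,\mathrm{poly}(n)\|r\|_n$ during one step. Hence

$$\dot W=V+\mathrm{neg}\cdot\|r\|_n. \tag{D.2}$$

For a fixed slope $b$, (D.1) and (D.2) give

$$\tfrac d{dt}\,\partial_\beta^iF(x;\theta(t),b)=\langle\dot u,\partial_\beta^i\Phi_b(x)\rangle+\mathrm{neg}\cdot\|r\|_n.$$

Integrating and then setting $b=\beta(t)$ yields

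$$f_{W(t)}=g_{u,\beta}+\mathrm{neg},\qquad\partial_\beta F=\partial_\beta g_{u,\beta}+\mathrm{neg}. \tag{D.3}$$

By (A.1) and (D.3), the $s$-component of (D.2) is

$$\dot s=\frac\alpha{s(1+s^{2\alpha})}\sum_jj\langle u_j,\dot u_j\rangle+\mathrm{neg}\cdot\|r\|_n.$$

Multiply by $H'(s)=\frac2\alpha s(1+s^{2\alpha})$ and integrate. This gives

$$|u|^2\le\sum_jj|u_j|^2=H(s)+\mathrm{neg}\le C\beta^\gamma. \tag{D.4}$$

Since $H(1/2)\le-3/8$, the value $s=1/2$ is not reached.

Lemma D.2 now gives $|\dot u|^2\ge n^{-A}\|r\|_n^2$. By (D.1), $|V|^2\ge|\dot u|^2-\iota\|r\|_n^2\ge|\dot u|^2/2$. So the error in (D.2) is at most $|V|/4$, and

$$-\tfrac d{dt}\|r\|_n^2=2\langle V,\dot W\rangle\ge\tfrac18\big(|\dot W|+|\dot u|\big)^2.$$

Consequently, whenever $|S_\beta^*r|^2\ge\mu\|r\|_n^2$,

$$-\tfrac d{dt}\|r\|_n\ge\tfrac{\sqrt\mu}{16}\big(|\dot W|+|\dot u|\big)\ge\tfrac\mu{16}\|r\|_n. \tag{D.5}$$

With $\mu=n^{-A}$ we get $\int_0^T(|\dot W|+\|r\|_n)\le Cn^A<R$. Thus $T=\infty$, the path converges, and (7) holds. Take $u^{(k)}=u(2\eta k)$. $\square$

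**Remark 2.** The update rule is used only through (D.2), here and in Appendix E. By Lemma D.3, one pass of stochastic gradient descent through the sample, in any order and with step $\eta/n$, differs from (3) by at most $\eta^2\mathrm{poly}(n)\|r\|_n$. So Theorem 5 also holds for the iterates at the ends of such passes.

## E Proof of Theorem 4: the slope finds its scale

We use the path $(u,\beta,r)$ of Appendix D and the events of Lemma A.5. Recall that $\dot u=S_\beta^*r$, that $\|Y-S_\beta u-r\|_n\le\iota$, and that $\|r\|_n$ decreases to zero.

We will fix a large constant $M_0$ and a small constant $\vartheta\le\varsigma^2/4$. In Steps 1–3, the constants $c,C$ do not depend on them. Put

$$M=M_0/\delta,\qquad b_0=Mb_*,\qquad\bar\epsilon=M^{\gamma/2}\epsilon.$$

Since $\delta\ge n^{-c}$, we have $\bar\epsilon=o(1)$ and $b_0=o(B)$.

**Step 1: the slope is at most $CB$.** On an interval where $\beta\ge B$, (A.2) gives (D.5) with $\mu=c\kappa$. On such an interval $s$ moves by at most $C\kappa^{-1/2}=CB^{1/\alpha}$. Hence $\beta\le CB$ at all times. By (A.6) and Lemma A.5,

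$$|S_\beta^*\xi|^2\le C\max\{\beta,b_0\}/n\le C\kappa,\qquad\langle r,\xi\rangle_n=\|\xi\|_n^2-\langle u,S_\beta^*\xi\rangle+o(1). \tag{E.1}$$

If $\beta\le b_0$, then (D.4) and Lemma A.3 give $|u|^2\le C\bar\epsilon^2/\kappa$. In that case (E.1) gives $\|r\|_n\ge\|\xi\|_n-o(1)$.

So there is a last time $t_0$ with $\beta\le b_0$. It precedes the first time $t_*$ with $\|r\|_n^2\le\|\xi\|_n^2-\vartheta$. For $t\ge t_0$ we have $\beta\ge b_0\ge\ell$, so Theorem 2 applies. Set $t_1=t_0+1/\kappa$.

**Step 2: separating the noise.** Write $r=\rho\xi+r^\perp$ with $\langle r^\perp,\xi\rangle_n=0$. Then $|\rho|\le C\|r\|_n\le C$. For $t\ge t_0$, put

$$\Lambda_j(t)=\int_{t_0}^tq(t')^j\rho(t')\,dt',$$

and define $\Delta$ and $E$ by (6) and (B.1). Then

$$\dot\Delta=S_\beta^*r^\perp+\rho\sum_{j\le\ell^2}q^j\zeta_j. \tag{E.2}$$

By (A.3), the last sum has norm at most $C\sqrt\kappa\,\bar\epsilon$. Pairing (B.1) with $r^\perp$ removes all multiples of $\xi$, so

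$$\tfrac12\tfrac d{dt}|\Delta|^2\le-\|r^\perp\|_n^2+\langle E,r^\perp\rangle_n+\iota\|r\|_n+C\sqrt\kappa\,\bar\epsilon\,|\rho|\,|\Delta|.$$

On $[t_0,t_1]$ we have $|\Lambda_j|\le C/\kappa$, so $\|E\|_n\le C\bar\epsilon$ by Theorem 2 and (A.4). Hence

$$\tfrac d{dt}|\Delta|^2+\|r^\perp\|_n^2\le C\bar\epsilon^2+\kappa|\Delta|^2.$$

Also $|\Delta(t_0)|^2\le C\bar\epsilon^2/\kappa$. Grönwall's inequality and Cauchy–Schwarz give

$$\sup_{[t_0,t_1]}|\Delta|^2\le C\bar\epsilon^2/\kappa,\qquad\int_{t_0}^{t_1}\|r^\perp\|_n\,dt\le C\bar\epsilon/\kappa. \tag{E.3}$$

**Step 3: $t_*\le t_1$.** For $t_0\le t\le\min\{t_*,t_1\}$,

$$\tfrac d{dt}|u-u^\circ|^2=2\langle r,\xi-r\rangle_n+O(\epsilon)\le\|\xi\|_n^2-\|r\|_n^2+O(\epsilon)\le\vartheta+O(\epsilon).$$

Thus, on this interval,

$$|u|^2\le2\vartheta/\kappa. \tag{E.4}$$

By (E.1), $\rho\ge1/2$ there if $\vartheta$ is small.

Suppose that $t_*>t_1$. Let $b_i=2^ib_0$ for $0\le i\le N$, where $\sqrt\vartheta B<b_N\le2\sqrt\vartheta B$. Put $\zeta^i=\sum_{j\in J_{b_i}}\zeta_j$, so that $|\zeta^i|^2\asymp b_i/n$. While $\beta\ge b_i$, the bounds (A.1), (A.3) and (A.5) give

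$$\frac n{b_i}\frac d{dt}\langle u,\zeta^i\rangle=\frac n{b_i}\sum_{j\in J_{b_i}}q^j\Big(\rho|\zeta_j|^2+c_j\langle r^\perp,G_j^\circ\xi\rangle_n\Big)\ge c-\frac{C\|r^\perp\|_n}{\delta\epsilon\,(2^iM)^{(D-1)/2}}.$$

Integrate this, using (E.3) and $\gamma\le D-3$. If $\beta\ge b_i$ on $(t',t'')\subset[t_0,t_1]$, we obtain

$$t''-t'\le\frac{Cn}{b_i}\Big(|\langle u(t'),\zeta^i\rangle|+|\langle u(t''),\zeta^i\rangle|\Big)+\frac{C2^{-i}}{M_0\kappa}. \tag{E.5}$$

The vector $\zeta^i$ has only degrees above $b_i^2$. So the conservation law (D.4) gives, at every time,

$$\frac n{b_i}|\langle u,\zeta^i\rangle|\le C\sqrt{n/b_i}\,\min\big\{|u|,\ \beta^{\gamma/2}/b_i\big\}. \tag{E.6}$$

Let $\tau_i$ be the last time in $[t_0,t_1]$ with $\beta\le b_i$, so that $\tau_0=t_0$. Apply (E.5) on consecutive intervals.

- On $[\tau_i,\tau_{i+1}]$ with $i<N$, we have $\beta\le2b_i$ at both ends. By (E.6), the first term of (E.5) is at most $C\sqrt n\,b_i^{(\gamma-3)/2}$.
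- On $[\tau_N,t_1]$, by (E.4) and (E.6), the first term is at most $C\vartheta^{1/4}/\kappa$.

The lengths add up to $1/\kappa$. Since $\gamma>3$ and $\sqrt n\,B^{(\gamma-3)/2}=1/\kappa$, summing gives

$$1\le C\big(\vartheta^{(\gamma-3)/4}+\vartheta^{1/4}+1/M_0\big).$$

This is false for small $\vartheta$ and large $M_0$. We fix such values, and from now on allow $c,C$ to depend on them.

**Step 4: the slope stays above $cB$.** For $t\ge t_*$, (E.1) gives

$$\langle u,S_\beta^*\xi\rangle\ge\tfrac12\big(\|\xi\|_n^2-\|r\|_n^2\big)-o(1)\ge\vartheta/4.$$

Since $|S_\beta^*\xi|^2\le C\beta/n$, it follows that

$$\beta/n\ge c/|u|^2. \tag{E.7}$$

As long as $|u|^2\le\kappa^{-1}\log n$, this forces $\beta\ge b_{\rm sep}$. Then (A.2), (D.5) and (E.7) give $-\frac d{dt}\|r\|_n\ge c\|r\|_n/|u|^2$. On the other hand, $\frac d{dt}|u|^2=2\langle r,S_\beta u\rangle_n\le C\|r\|_n$. Therefore $\log|u|^2+C\|r\|_n$ is nonincreasing for a suitable $C$.

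Starting from (E.4) at time $t_*$, we conclude that $|u|^2\le C/\kappa$ for all $t\ge t_*$. By (E.7), $\beta\ge cB$ for all such $t$.

Now (D.5) holds on $[t_*,\infty)$ with $\mu=c\kappa$, and $s\ge c\kappa^{-1/2}$ there. Hence

$$\int_{t_0}^\infty\|r\|_n\,dt\le\frac C\kappa,\qquad\sup_{j,t}|\Lambda_j(t)|\le\frac C\kappa,\qquad\int_{t_1}^\infty\frac{|\dot\beta|}\beta\,dt\le C. \tag{E.8}$$

**Step 5: the remainder stays small.** Let $t\ge t_1$. Theorem 2, (A.1), (A.4) and (E.8) give

$$\|E\|_n\le C\bar\epsilon,\qquad\|\dot E\|_n\le C\bar\epsilon\big(|\dot\beta|/\beta+\kappa|\rho|\big).$$

We absorb $E$ into the degrees $J_B$. Define the fixed linear map

$$\mathcal Re=\sum_{j\in J_B}\frac1n\sum_i(G_j^{-1}e)_i\,\phi_j(X_i).$$

By (A.2), $|\mathcal Re|^2\le CnB\|e\|_n^2$. Also $S_\beta\mathcal Re=h(\beta)e$, where $h(\beta)=\sum_{j\in J_B}c_jq^j\asymp B$ and $|\beta h'(\beta)|\le CB$. So $v=\mathcal RE/h(\beta)$ satisfies

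$$S_\beta v=E,\qquad\sup_{t\ge t_1}|v|+\int_{t_1}^\infty|\dot v|\,dt\le C\bar\epsilon/\sqrt\kappa.$$

By (B.1), $\langle S_\beta(\Delta-v),r^\perp\rangle_n\le\iota\|r\|_n$. Thus (E.2) gives

$$\tfrac12\tfrac d{dt}|\Delta-v|^2\le\iota\|r\|_n+|\Delta-v|\big(|\dot v|+C\sqrt\kappa\,\bar\epsilon\,|\rho|\big).$$

By (E.8), the first term has integral at most $C\bar\epsilon^2/\kappa$, and the bracket has integral at most $C\bar\epsilon/\sqrt\kappa$. Together with (E.3), this gives

$$|\Delta(t)|^2\le C\bar\epsilon^2/\kappa\le C\delta^{-\gamma}\epsilon^2/\kappa\qquad\text{for all }t\ge t_0.$$

If $L_n(W_k)\le\varsigma^2/2$, then $2\eta k\ge t_*$. Steps 1, 4 and 5 give the three claims. $\square$

## F Proof of Theorem 6: fixed kernels have no polynomial rate

Let $\varphi$ be the feature map of the kernel. Let $\pi^{(n)}>0$ be the squared distance from $\varphi(X_1)$ to the span of $\varphi(X_2),\dots,\varphi(X_n)$. Almost surely $X_1$ lies in the closure of $\{X_2,X_3,\dots\}$, so $\pi^{(n)}\to0$ by continuity. We show that (9) contradicts this.

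**The interpolation weights are small.** Write $\hat f_n(x)=\sum_ih_i(x)Y_i$, and let $X$ be a fresh input. By (9) and Markov's inequality,

$$\mathbb P\big(|\hat f_n(X)-f^*(X)|>n^{-a/4}\big)\le2n^{-a/2}.$$

Given all inputs, Lemma A.1 shows that $\hat f_n(X)$ has density at most $C/|h(X)|$, where $|\cdot|$ is the Euclidean norm. Therefore

$$\mathbb P\big(|h(X)|>Cn^{-a/4}\big)\le4n^{-a/2}. \tag{F.1}$$

**The inverse Gram matrix is nearly diagonal.** Let $\Omega$ be the inverse Gram matrix of $2n$ points, so that $1/\Omega_{11}=\pi^{(2n)}$. The weights that predict point $i$ from the others are $h_{il}=-\Omega_{il}/\Omega_{ii}$. Put $\omega=n^{-a/10}$, and call $i$ good if $\sum_{l\ne i}h_{il}^2\le\omega^4$. By (F.1), each index is bad with probability at most $\omega^2$.

The matrix $\tilde\Omega=(\Omega_{il}/\sqrt{\Omega_{ii}\Omega_{ll}})$ has unit diagonal. Its other entries satisfy

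$$\tilde\Omega_{il}^2=h_{il}h_{li}\le\tfrac12(h_{il}^2+h_{li}^2).$$

So its good block differs from the identity by at most $2n\omega^4$ in squared Frobenius norm, and has at most $2n\omega^2$ eigenvalues below $1-\omega$. Let $\mathcal V$ be spanned by the eigenvectors of $\tilde\Omega$ with eigenvalue below $1-\omega$. By interlacing, $\mathbb E\dim\mathcal V\le4n\omega^2$.

Since $\tilde\Omega^{-1}$ is the Gram matrix of the vectors $\sqrt{\Omega_{ii}}\,\varphi(X_i)$,

$$\Big|\sum_iv_i\sqrt{\Omega_{ii}}\,\varphi(X_i)\Big|^2\le\frac{|v|^2}{1-\omega}\qquad\text{for }v\perp\mathcal V. \tag{F.2}$$

**Doubling the sample barely changes the distance.** Let $P$ project onto the vectors in $\mathcal V^\perp$ that are supported on the first $n$ coordinates. Then $\operatorname{tr}P\ge n-\dim\mathcal V$. By exchangeability, $\mathbb E(1-P_{11})\le4\omega^2$. So $P_{11}\ge1-\omega$ with probability at least $1-4\omega$.

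On this event, let $v$ be the first column of $P$ divided by $P_{11}$. It has $v_1=1$ and $|v|^2=1/P_{11}$. The left side of (F.2) is at least $\pi^{(n)}/\pi^{(2n)}$. Hence

$$\mathbb P\big(\pi^{(2n)}\ge(1-\omega)^2\pi^{(n)}\big)\ge1-4\omega.$$

The values of $\omega$ are summable along $n=2^i$. By the Borel–Cantelli lemma, $\lim_n\pi^{(n)}>0$ almost surely, which is the required contradiction. $\square$
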